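\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}

\title{How Many Change-points Must a Convex Method Report?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex methods such as the quantile LASSO fit a piece-wise constant model and detect its change-points in one step, but they tend to report too many changes. We determine how much of this excess is forced by convexity. Suppose that a sample of size $n$ has $K^*$ well separated change-points of fixed size, and that the fit may have at most $N\ge K^*$ jumps. We prove that, over all convex penalties, the smallest attainable total squared error has the exact order
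\[
n^{1/\lfloor N/K^*\rfloor},
\]
with no logarithmic factor. In particular, no convex penalty is consistent with fewer than $2K^*$ jumps, and the rate improves precisely when $N$ reaches a new multiple of $K^*$. A poly-logarithmic error requires at least of the order of $\log n/\log\log n$ jumps. The optimal rates are attained by explicit penalties which use neither $K^*$, nor the levels, nor the error distribution. The results hold for the quantile loss without any moment condition, and also for the Huber and squared losses.
\end{abstract}

\noindent\textit{Keywords:} change-points; convex penalty; quantile LASSO; overestimation; piece-wise constant model; optimal rates.

\section{Introduction}

An attractive way of detecting change-points is to add a convex penalty to a loss function and to declare a change wherever the minimizer jumps. Harchaoui and L\'evy-Leduc \cite{HL} studied this approach for the squared loss and the total variation (LASSO) penalty. Ciuperca and Maciak \cite{CM} replaced the squared loss by the quantile check function in order to allow heavy tails. Their aim was a single minimization that delivers the number of changes, their locations and the levels together. In their simulations the method often reports far more changes than there are, which they attribute to the LASSO penalty.

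The accuracy of this penalty is now well understood. For the squared loss and well separated changes, the total squared error is poly-logarithmic in $n$ (see \cite{Lin,Gunt}), and the pointwise limit law was recently found in \cite{GGC}. For the quantile loss, risk bounds are given in \cite{MC,ZC}, and an exact description of the fitted values in \cite{GC}. What is known about the detected changes is less favorable. False changes appear between consecutive jumps of the same sign \cite{RW}, and many of them appear when the regularization is weak \cite{FG}. The usual remedies need a second stage, such as filtering \cite{Lin} or adaptive weights \cite{CM2}. Non-convex methods have no such difficulty. Minimizing the squared or absolute loss over step functions with $K^*$ jumps gives a total squared error that is bounded in probability (see \cite{YA,Bai}).

These results leave open whether a better convex penalty could do the job in one step. Lower bounds for whole classes of convex penalties are available in high-dimensional regression \cite{Bel,CeMo}, but they concern the risk alone. The closest result on the count that we know of is due to Duval and Peyr\'e \cite{DP}. They show that, in deconvolution on a fine grid, the LASSO can return twice the true number of spikes. This again concerns one particular penalty.

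Here we settle the question for all convex penalties and every fixed bound $N$ on the number of reported changes. With $m=\lfloor N/K^*\rfloor$, a total squared error $r_n$ is attainable with probability tending to one if $r_n/n^{1/m}\to\infty$, and is not attainable if $r_n/n^{1/m}\to0$. Overestimation is therefore a consequence of convexity itself. On the other hand, a bounded number of false changes, suitably placed, is enough for any polynomial rate.

The lower bound combines two arguments. The first uses the cyclic monotonicity of subgradients \cite{Rock} along a long chain of coupled samples. It forces jumps at a sequence of distances on both sides of each true change. The second is a volume argument, in the spirit of Besicovitch's inequality \cite{Bes}. It shows that, with positive probability, all $K^*$ true jumps are split at the same time. The optimal penalty is a convex envelope, an idea we take from atomic norms \cite{CRPW} and the $k$-support norm \cite{AFS}. Its new feature is that each elementary step is replaced by a small multiscale staircase.

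Section \ref{model} introduces the model and the new penalties. Section \ref{results} states the results, and Section \ref{conclusion} discusses their scope. The proofs are in the appendix.

\section{Model and Notations}\label{model}

We observe
\begin{equation}\label{eq:model}
Y_i=u_i^*+\varepsilon_i,\qquad u_i^*=\mu_k^*\quad\text{for } t_{k-1}^*<i\le t_k^*,\quad k=1,\dots,K^*+1,
\end{equation}
where $0=t_0^*<t_1^*<\dots<t_{K^*}^*<t_{K^*+1}^*=n$. Put $t^*=(t_1^*,\dots,t_{K^*}^*)$ and $\Delta_k=\mu_{k+1}^*-\mu_k^*$. Intervals of indices are sets of integers, and $\|\cdot\|$ is the Euclidean norm. The set of jumps of $u\in\R^n$ is $\cA(u)=\{i<n:\ u_{i+1}\ne u_i\}$.

A \emph{penalty} is any closed proper convex function $R:\R^n\to(-\infty,\infty]$. A \emph{fit} is any minimizer of
\begin{equation}\label{eq:fit}
\sum_{i=1}^n\rho(Y_i-u_i)+R(u),\qquad u\in\R^n .
\end{equation}
The quantile LASSO corresponds to $\rho(v)=\rho_\tau(v)=v(\tau-\one_{\{v<0\}})$ and to $R(u)$ proportional to $\sum_i|u_{i+1}-u_i|$. Weighted, elastic net and non-separable penalties, as well as convex constraints, are also of this form. We are interested in the event
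\[
\cE(R,N,r)=\big\{\text{some fit }\widehat u\text{ satisfies } |\cA(\widehat u)|\le N \text{ and } \|\widehat u-u^*\|^2\le r\big\}.
\]

We now define the penalties that will turn out to be optimal. Fix an integer $m\ge2$ and a sequence $b=b_n\to\infty$ with $b\le\log\log n$. Let $q=2\lceil n^{1/m}/2\rceil$ and $J=\lfloor m/2\rfloor$, and put
\[
L_1=q,\qquad L_j=q^{\,m-2(J+1-j)},\qquad \eta_j=b^5\sqrt{q/L_j}\qquad(2\le j\le J+1).
\]
Thus $L_2=q^2$ for even $m$, $L_2=q^3$ for odd $m$, and $L_{J+1}=q^m\sim n$. Put $\lambda=\eta_{J+1}$. Finally, let $\eta_1=0$ for even $m$ and $\eta_1=b^{-2}$ for odd $m$.

A \emph{cell of level $j$} is an interval $(lL_j,(l+1)L_j]$ with $l$ an integer. A cell $I_1=(\alpha_1,\beta_1]$ of level one, with midpoint $\sigma$, lies in a unique cell $I_j=(\alpha_j,\beta_j]$ of each level $j\le J$. Write $[x]$ for the unit mass at $x$. Whenever $I_J\subset(0,n]$, we attach to $I_1$ the two probability measures
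\begin{equation}\label{eq:node}
s=\Big(1-\sum_{j=1}^J\eta_j\Big)[a]+\eta_1[\sigma]+\sum_{j=2}^J\frac{\eta_j}{2}\big([\alpha_j]+[\beta_j]\big),\qquad a\in\{\alpha_1,\beta_1\}.
\end{equation}
We call $s$ a \emph{node} and $a$ its \emph{anchor}. The two nodes of a cell together charge at most $m$ points. For a probability measure $s$, let $x_s$ be its mean, and define $\phi_s\in\R^n$ by $\phi_s(i)=s(\{x:x<i\})$.

A \emph{path} is a sequence $\pi=(s_0,\dots,s_{k+1})$, $k\ge0$, in which $s_0=[0]$, $s_{k+1}=[n]$, the inner terms are nodes, and $x_{s_l}-x_{s_{l-1}}\ge n/b$ for all $l$. For levels $\nu\in\R^{k+1}$, set
\[
U(\pi,\nu)=\sum_{l=1}^{k+1}\nu_l(\phi_{s_{l-1}}-\phi_{s_l}),\qquad
\mathrm{cost}(\pi,\nu)=\lambda\sum_{l=1}^{k+1}\Big(\frac{x_{s_l}-x_{s_{l-1}}}{2}\,\nu_l^2+\frac nb\Big).
\]
The penalty $R_{n,m}$ is the largest closed convex function such that $R_{n,m}(U(\pi,\nu))\le\mathrm{cost}(\pi,\nu)$ for all $\pi$ and $\nu$. It is non-negative, and its convex conjugate is
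\begin{equation}\label{eq:Q}
Q(z)=\max_\pi\Gamma_\pi(z),\qquad \Gamma_\pi(z)=\max_\nu\big\{\langle z,U(\pi,\nu)\rangle-\mathrm{cost}(\pi,\nu)\big\}.
\end{equation}
The inner maximum is attained at
\begin{equation}\label{eq:nu}
\nu_l^\pi=\frac{\langle z,\phi_{s_{l-1}}-\phi_{s_l}\rangle}{\lambda(x_{s_l}-x_{s_{l-1}})}.
\end{equation}

\begin{rem}\rm
The penalty has a description of polynomial size. Join $s$ to $s'$ when $x_{s'}-x_s\ge n/b$. Then $R_{n,m}(u)$ is the minimum of
\[
\lambda\sum_{(s,s')}\Big(\frac{(x_{s'}-x_s)\,y_{ss'}^2}{2p_{ss'}}+\frac nb\,p_{ss'}\Big)
\]
over unit flows $p$ from $[0]$ to $[n]$ and over $y$ such that $u=\sum y_{ss'}(\phi_s-\phi_{s'})$, with $0/0=0$. Indeed, this minimum is closed and convex in $u$ and has conjugate \eqref{eq:Q}. For the quantile loss, \eqref{eq:fit} is then one second-order cone program with $O(n^2/q^2)$ variables.
\end{rem}

\section{Theoretical Results}\label{results}

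The letters $c$ and $C$ denote positive constants that do not depend on $n$, $t^*$ or the penalty. Their values may change from line to line. We work under the following assumptions.

\begin{itemize}
\item[\textbf{(A1)}] The number $K^*\ge1$ and the levels $\mu_k^*$ are fixed, and $\Delta_k\ne0$ for all $k$.
\item[\textbf{(A2)}] For a fixed $\delta\in(0,1/(K^*+1))$, the vector $t^*$ belongs to the set $\cT_n$ of locations with $t_k^*-t_{k-1}^*\ge\delta n$ for $k=1,\dots,K^*+1$.
\item[\textbf{(A3)}] The errors are i.i.d.\ with a bounded, continuous and everywhere positive density $f$.
\item[\textbf{(A4)}] The loss is convex, with $\rho(v)>\rho(0)=0$ for $v\ne0$. Its right derivative $\psi$ is the sum of a Lipschitz function and a multiple of $\one_{\{v<0\}}$.
\item[\textbf{(A5)}] $\EE\psi(\varepsilon_1)=0$ and $\EE\psi(\varepsilon_1)^2<\infty$.
\end{itemize}

Assumptions (A1) and (A2) describe the fixed-domain setting of \cite{CM}. Assumption (A4) holds for the check, Huber and squared losses. For the check loss, (A5) only says that $\PP[\varepsilon_1<0]=\tau$, so Cauchy errors are allowed.

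We write $\Pb$ for the probability under which $t^*$ is uniform on $\cT_n$ and independent of the errors. The first theorem is the lower bound. The supremum in it runs over all penalties, including those designed with knowledge of $K^*$, the levels and $f$.

\begin{theo}\label{th:lower}
Under (A1)--(A5) there is $c_0>0$ with the following property. If $N\ge K^*$ is fixed, $m=\lfloor N/K^*\rfloor$ and $r_n=o(n^{1/m})$, then
\[
\limsup_{n\to\infty}\ \sup_R\ \Pb\big[\cE(R,N,r_n)\big]\le1-c_0 .
\]
\end{theo}

For $N<2K^*$ this says that $n^{-1}\|\widehat u-u^*\|^2\to0$ in probability and $\Pb[|\cA(\widehat u)|\le N]\to1$ cannot both hold.

The second theorem shows that the exponent is attained. Call $t^*$ \emph{regular} if every $t_k^*$ is at distance at least $L_j/b$ from the multiples of $L_j$, for $j=1,\dots,J$. The proportion of irregular vectors in $\cT_n$ is $O(1/b)$.

\begin{theo}\label{th:upper}
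Let (A1)--(A5) hold, let $m\ge2$, and take $R=R_{n,m}$. Then fits exist. With probability tending to one, uniformly over regular $t^*\in\cT_n$, every fit satisfies
\[
|\cA(\widehat u)|\le mK^*\qquad\text{and}\qquad\|\widehat u-u^*\|^2\le C\,b_n^{10}\,n^{1/m}.
\]
Consequently, if $N\ge K^*$, $m=\lfloor N/K^*\rfloor$ and $r_n/n^{1/m}\to\infty$, there are penalties $R_n$, depending only on $n$, $m$ and $r_n$, such that $\Pb[\cE(R_n,N,r_n)]\to1$.
\end{theo}

No condition is placed on the signs of the jumps. In particular, the staircase configurations of \cite{RW} are covered. The two theorems give the following optimal orders.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c}
Jumps allowed & Optimal order of $n^{-1}\|\widehat u-u^*\|^2$\\\hline\hline
$K^*\le N<2K^*$ & $1$\\
$2K^*\le N<3K^*$ & $n^{-1/2}$\\
$3K^*\le N<4K^*$ & $n^{-2/3}$\\
$mK^*\le N<(m+1)K^*$ & $n^{-1+1/m}$\\\hline
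\end{tabular}
\end{center}

\begin{rem}\rm
The same orders hold for worst-case locations if the penalty may be randomized independently of the data. Theorem \ref{th:lower} is uniform in $R$, so it applies to such penalties. In the other direction, shift all cells by a common offset, uniform on $\{0,\dots,L_J-1\}$. Every $t^*\in\cT_n$ is then regular with probability $1-O(1/b)$, and the proof of Theorem \ref{th:upper} is unchanged.
\end{rem}

\begin{rem}\rm
The exponent has an informal explanation. Moving a small part of a jump by $y$ positions changes the loss at a random rate of order $\sqrt y$. A convex method can resist this only through its accumulated bias. If the total squared error is $r$, a long flat piece ending at distance $L$ from the change has bias of order at most $\sqrt{r/L}$ per observation, and $\sqrt{rL}$ in total. Hence the distances of successive jumps on one side can grow by a factor of at most about $r^2$. Each such factor costs two jumps, one on each side. Thus $m$ jumps reach the distance $r^m$, which must be of order $n$.
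\end{rem}

The last theorem concerns errors smaller than any power of $n$.

\begin{theo}\label{th:log}
Let (A1)--(A5) hold, and let $r_n\ge\log n$ satisfy $\log r_n=o(\log n)$. Then, for every $a\in(0,1)$,
\[
\sup_R\ \Pb\Big[\cE\Big(R,\ aK^*\frac{\log n}{\log r_n},\ r_n\Big)\Big]\longrightarrow0 .
\]
\end{theo}

In \cite{CM}, a bound $|\cA(\widehat u)|\le CK^*$ is stated together with the rate $\sqrt{\log n/n}$ for the levels. By Theorem \ref{th:log}, no convex penalty can combine a bounded count with this rate in root mean square over the sample. That accuracy requires at least $(1-o(1))K^*\log n/\log\log n$ jumps.

\section{Conclusion and Final Remarks}\label{conclusion}

For one-step convex methods, accuracy and the number of reported changes are tied by an exact law: $m$ jumps per true change give a total squared error of order $n^{1/m}$, and no less. The law is the same for the quantile, Huber and squared losses. A consistent fit with the correct number of changes must therefore use non-convexity, post-processing, or a penalty chosen from the data.

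Our lower bounds do not apply to data-dependent penalties, such as the adaptive weights of \cite{CM2} or a regularization parameter selected from the sample. We have kept $K^*$ and the jump sizes fixed, and we have not proved a matching upper bound in the regime of Theorem \ref{th:log}. The penalties $R_{n,m}$ are designed for the asymptotic rate, and we make no claim about their performance in small samples.

\appendix
\section{APPENDIX: Proofs}

Throughout, $n$ is large. Events defined by the existence of a fit are projections of Borel sets, and hence are measurable for the completed probability. The assumptions are preserved by reversing time. They are also preserved by changing the signs of $Y$ and $u$, with $\rho(v)$ and $R(u)$ replaced by $\rho(-v)$ and $R(-u)$. When studying one change-point we may therefore take its jump to be positive. Applying both operations, which we call \emph{reflection}, exchanges left and right and keeps the jump positive.

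\subsection{Auxiliary lemmas and their proofs}

By (A4), for $z\in\partial\rho(v)$ and $z'\in\partial\rho(v')$ we have
\begin{equation}\label{eq:mono}
(z-z')(v-v')\ge0,\qquad |z-z'|\le C(1+|v-v'|).
\end{equation}
Moreover, $\psi(v)$ is non-zero and has the sign of $v$ when $v\neq0$.

\begin{lem}\label{lem:kkt}
A vector $u$ is a fit if and only if there is $z\in\partial R(u)$ with $z_i\in\partial\rho(Y_i-u_i)$ for all $i$. We call $z$ a score of $u$. A score of one fit is a score of every fit.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:kkt}.}
The loss is finite everywhere, so the first claim is the sum rule for subdifferentials \cite[Theorem 23.8]{Rock}. Let $u'$ be another fit. The subgradient inequalities from $u$ to $u'$, for $R$ and for each loss term, add up to an equality. Each of them is therefore an equality, and the same subgradients are valid at $u'$.\fin

For a fit $u$ with score $z$, we write
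\[
e=u-u^*,\qquad \xi_i=\psi(\varepsilon_i),\qquad d_i=z_i-\xi_i .
\]
By \eqref{eq:mono}, $d_ie_i\le0$ and $|d_i|\le C(1+|e_i|)$. Let $h(x)=\EE\psi(\varepsilon_1-x)$. This function is non-increasing and Lipschitz, and $h(0)=0$. For $x>0$ we have $-h(x)=\int\PP[v\le\varepsilon_1<v+x]\,d\psi(v)$, and similarly for $x<0$. Since $f>0$ is continuous and $\psi(1)>\psi(-1)$,
\begin{equation}\label{eq:h}
c|x|\le|h(x)|\le C|x|\qquad\text{for }|x|\le1 .
\end{equation}

\begin{lem}\label{lem:noise}
There is an event $\Omega_n$, depending only on the errors and with probability tending to one, on which
\[
\Big|\sum_{i\in I}(z_i-\xi_i)-|I|h(x)\Big|\le\frac{|I|\,|x|}{\log n}+C\log^2n
\]
for all intervals $I\subset(0,n]$, all $|x|\le1$ and all choices of $z_i\in\partial\rho(\varepsilon_i-x)$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:noise}.}
For $|x|\le2$, the variables $\psi(\varepsilon_i-x)-\xi_i$ are i.i.d., bounded and of constant sign, with mean $h(x)$. Their variance is thus at most $C|x|$. By Bernstein's inequality, their sum over $I$ is within $C(\sqrt{|I||x|\log n}+\log n)$ of its mean with probability at least $1-n^{-4}$. Take a union bound over all $I$ and all $x\in n^{-1}\mathbb Z\cap[-2,2]$. For general $x$, choose grid points $x'<x<x''$ within $2/n$ of $x$. Then $\psi(\varepsilon_i-x'')\le z_i\le\psi(\varepsilon_i-x')$, and $h$ is Lipschitz. The inequality between the arithmetic and geometric means finishes the proof.\fin

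We record three consequences, valid on $\Omega_n$ for every interval $I$ whenever $z_i\in\partial\rho(\varepsilon_i-e_i)$. If $e$ has $O(\log n)$ jumps, then
\begin{equation}\label{eq:l1}
\sum_{i\in I}|d_i|\le C\Big(\sum_{i\in I}|e_i|+\log^3n\Big).
\end{equation}
Indeed, the lemma applies on each constant piece with $|e_i|\le1$, and $|d_i|\le C|e_i|$ on the others. For $0\le x\le1$, monotonicity of $\partial\rho$ gives
\begin{align}
e_i\le x\text{ on }I&\quad\Longrightarrow\quad\sum_{i\in I}\max(-d_i,0)\le C(x|I|+\log^2n),\label{eq:one}\\
e_i\ge x\text{ on }I&\quad\Longrightarrow\quad\sum_{i\in I}d_i\le-cx|I|+C\log^2n.\label{eq:drift}
\end{align}
Both statements remain true when the signs of $e$ and $d$ are reversed.

In the next two lemmas, $R=R_n$ is an arbitrary sequence of penalties. The number $r$ and the integers $w$ and $\Lambda$ also depend on $n$.

\begin{lem}\label{lem:split}
There is $c_0>0$ such that the following holds whenever $1\le r=o(w)$ and $w\le\delta n$. For large $n$, with $\Pb$-probability at least $c_0$, every fit with $\|e\|^2\le r$ has at least two jumps within distance $w$ of each of $t_1^*,\dots,t_{K^*}^*$.
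\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:split}.}
Write $K=K^*$.

\smallskip
\noindent\textbf{Step 1.} \emph{A Lipschitz family of samples.}
By (A2), there are integers $a_k$ and $l\ge cn$ such that all integer points of the cube $\mathcal B=\prod_k[a_k,a_k+l]\subset\R^K$ belong to $\cT_n$. The intervals $T_k=(a_k,a_k+l]$ are disjoint.

Let $f_k=\min_{|v|\le|\Delta_k|}f(v)$. Independently for each $i\in T_k$, define $\varepsilon_i'$ as follows. If $|\varepsilon_i/\Delta_k|\in[1/3,2/3]$, then with conditional probability $f_k/f(\varepsilon_i)$ put $\varepsilon_i'=\varepsilon_i-\Delta_k\,\mathrm{sign}(\varepsilon_i/\Delta_k)$. In all other cases put $\varepsilon_i'=\varepsilon_i$. This exchanges equal uniform masses between two intervals, so $\varepsilon_i'$ has density $f$.

For $t\in\mathcal B$ and $i\in T_k$, set
\[
Y_i^t=\vartheta\,(\mu_k^*+\varepsilon_i)+(1-\vartheta)(\mu_{k+1}^*+\varepsilon_i'),\qquad\vartheta=\min\{1,\max\{0,t_k-i+1\}\}.
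\]
The remaining observations are given by \eqref{eq:model} and do not depend on $t$. For integer $t$, the sample $Y^t$ has the law \eqref{eq:model} with $t^*=t$. For all $t,t'\in\mathcal B$,
\begin{equation}\label{eq:Ylip}
\max_i|Y_i^t-Y_i^{t'}|\le C,\qquad\sum_i|Y_i^t-Y_i^{t'}|\le C\|t-t'\| .
\end{equation}

Call $i\in T_k$ \emph{frozen} if $\varepsilon_i'=\varepsilon_i-\Delta_k$. For such an index, $Y_i^t$ does not depend on $t$ and lies in the middle third between $\mu_k^*$ and $\mu_{k+1}^*$. Let $Z_k(x)$ be the number of frozen $i\in T_k$ with $i\le x$, interpolated linearly between integers. Indices are frozen independently with probability $f_k|\Delta_k|/3$. Hence, with probability tending to one, $Z_k(a_k+l)\ge cn$ for all $k$. Fix such a realization.

\smallskip
\noindent\textbf{Step 2.} \emph{An unsplit jump defines an integer-valued Lipschitz function.}
Let $\mathcal C_k$ be the set of $t\in\mathcal B$ for which $Y^t$ has a fit with two properties: its squared distance to the signal with locations $\lfloor t\rfloor$ is at most $r$, and it has at most one jump within distance $w$ of $\lfloor t_k\rfloor$. Choose such a fit for every $t\in\mathcal C_k$.

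This fit is constant on at least one half of the window $(\lfloor t_k\rfloor-w,\lfloor t_k\rfloor+w]$. There it is within $\sqrt{r/w}=o(1)$ of the true level. It can keep this value for at most $Cr$ indices of the other half. So it has a jump $\widehat t_k$ with $|\widehat t_k-t_k|\le Cr$. On the window, it equals $\mu_k^*+o(1)$ up to $\widehat t_k$ and $\mu_{k+1}^*+o(1)$ afterwards. Put $\Phi_k(t)=Z_k(\widehat t_k)\in\mathbb Z$. We claim that
\begin{equation}\label{eq:Philip}
|\Phi_k(t)-\Phi_k(t')|\le C\|t-t'\|\qquad\text{for }t,t'\in\mathcal C_k .
\end{equation}

If $|t_k-t_k'|>w/2$, this follows from $|\widehat t_k-\widehat t_k{}'|\le2|t_k-t_k'|$. Otherwise, let $u,u'$ be the two fits, $z,z'$ their scores, and $v=Y^t-u$, $v'=Y^{t'}-u'$ their residuals. Put $\chi_i=(z_i-z_i')(u_i-u_i')$. Monotonicity of $\partial R$ gives $\sum_i\chi_i\ge0$. By \eqref{eq:mono} and \eqref{eq:Ylip},
\[
\chi_i\le|z_i-z_i'|\big(|Y_i^t-Y_i^{t'}|-|v_i-v_i'|\big)\le C|Y_i^t-Y_i^{t'}|,
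\]
because $|z_i-z_i'|$ is bounded whenever the bracket is positive.

There are $|\Phi_k(t)-\Phi_k(t')|$ frozen indices of $T_k$ between the two jumps, and they lie in both windows. At each of them, $v_i$ and $v_i'$ have opposite signs and modulus at least $|\Delta_k|/4$. Hence $\chi_i=-(z_i-z_i')(v_i-v_i')\le-c$ there. Summing over $i$ and using \eqref{eq:Ylip} proves \eqref{eq:Philip}.

\smallskip
\noindent\textbf{Step 3.} \emph{The sets $\mathcal C_k$ miss a fixed part of the cube.}
On $\mathcal C_k$, the function $\Phi_k(t)-Z_k(t_k)$ is $C$-Lipschitz and bounded by $Cr$. Extend it to $\mathcal B$ with the same two bounds, taking zero if $\mathcal C_k$ is empty. This gives a $C$-Lipschitz map $\Phi=(\Phi_1,\dots,\Phi_K)$ on $\mathcal B$. We have $\Phi_k\le Cr=o(n)$ on the face $t_k=a_k$, and $\Phi_k\ge cn$ on the opposite face.

The Poincar\'e--Miranda theorem \cite{Kul} says that a continuous map from a $K$-dimensional cube to $\R^K$ has a zero if, for each $k$, its $k$th component is non-positive on one $k$th face and non-negative on the other. Applied to $\Phi-y$, it shows that $\Phi(\mathcal B)$ contains $[Cr,cn]^K$. The area formula \cite[Chapter 3]{EG} then gives
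\[
\int_{\mathcal B}|\det D\Phi|\ge\mathrm{vol}\,\Phi(\mathcal B)\ge cn^K .
\]
The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets \cite[Chapter 3]{EG}. As $\Phi_k$ is integer-valued on $\mathcal C_k$, the determinant vanishes almost everywhere on $\bigcup_k\mathcal C_k$. Elsewhere it is bounded. Therefore $\mathcal B\setminus\bigcup_k\mathcal C_k$ has volume at least $cn^K$.

\smallskip
\noindent\textbf{Step 4.} \emph{Return to the model.}
For integer $t$, let $A_t$ be the set of samples for which the conclusion of the lemma holds with $t^*=t$. By Step 3 and Fubini's theorem, the average of $\PP[Y^t\in A_{\lfloor t\rfloor}]$ over $t\in\mathcal B$ is at least some $c_1>0$.

Both $Y^t$ and $Y^{\lfloor t\rfloor}$ have independent coordinates, and their laws differ in at most $K$ of them. Each of these coordinates of $Y^t$ is $\mu_k^*+\varepsilon_i$ plus one of three bounded constants, so its density is at most $3\sup f$. With probability at least $1-c_1/2$, they all lie in a fixed compact set. On that set the densities of the corresponding coordinates of $Y^{\lfloor t\rfloor}$ are bounded below. Hence
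\[
\PP[Y^t\in A]\le C\,\PP[Y^{\lfloor t\rfloor}\in A]+c_1/2
\]
for every measurable $A$. The cube contains a fixed proportion of $\cT_n$, and the lemma follows.\fin

From now on, call a fit \emph{accurate} if $\|e\|^2\le r$ and it has at most $K^*\log n$ jumps.

\begin{lem}\label{lem:chain}
Let $r\ge1$ and $\max(r,\log^7n)\le w\le\Lambda\le\delta n$, and fix $k$.
\begin{itemize}
\item[(i)] If $r^2w=o(\Lambda)$, then with $\Pb$-probability tending to one, every accurate fit has a jump in $(t_k^*+w,t_k^*+\Lambda]$ and a jump in $[t_k^*-\Lambda,t_k^*-w)$.
\item[(ii)] If $rw=o(\Lambda)$, then with $\Pb$-probability tending to one, every accurate fit has either three jumps within distance $w$ of $t_k^*$, or a jump whose distance to $t_k^*$ lies in $(w,\Lambda]$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:chain}.}
Write $t=t_k^*$, $\mu^-=\mu_k^*$ and $\mu^+=\mu_{k+1}^*$, and assume $\Delta=\Delta_k>0$. Put $\kappa=\sqrt{2r/\Lambda}$. Let $\ell=\lceil\sqrt{w\Lambda}\rceil$ in case (i) and $\ell=w$ in case (ii). In both cases,
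\begin{equation}\label{eq:scales}
w\le\ell=o(\Lambda),\qquad\kappa\sqrt\ell\to0,\qquad\log^3n=o(\sqrt\ell).
\end{equation}
In case (i) we also have $r^2\le rw=o(\ell)$. If an accurate fit has no jump in $(t+w,t+\Lambda]$, then $e$ is constant there, and so
\begin{equation}\label{eq:flat}
|e_i|\le\kappa\qquad\text{on }(t+w,t+\Lambda].
\end{equation}
If it has no jump in $[t-\Lambda,t-w)$, the same bound holds on $(t-\Lambda,t-w]$.

\smallskip
\noindent\textbf{Step 1.} \emph{Choice of a side.}
In case (i), call a sample \emph{exceptional} for $t$ if some accurate fit has no jump in $(t+w,t+\Lambda]$.

In case (ii), consider an accurate fit that violates the conclusion. Let $W=(t-w,t+w]$, let $\bar u_i$ be the projection of $u_i$ onto $[\mu^-,\mu^+]$, and put
\[
O^\pm=\sum_{i\in W}d_i(\bar u_i-\mu^\pm).
\]
Since $r\le w$, we have $\sum_W|d_i|\le C\sum_W(1+|e_i|)\le Cw$. On $W$ the fit consists of three constant pieces, possibly empty: one within $\kappa$ of $\mu^-$, a middle one, and one within $\kappa$ of $\mu^+$.

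The first piece contributes at most $C\kappa w$ to $O^-$. On this piece $e_i\le\kappa$, so on $\Omega_n$ it contributes at most $C(\kappa w+\log^2n)$ to $O^+$, by \eqref{eq:one}. The last piece is treated symmetrically. On the middle piece $\bar u$ is constant, so its contributions to $O^-$ and $O^+$ cannot both be positive. Thus, on $\Omega_n$,
\[
\min(O^-,O^+)\le\omega_n:=C(\kappa w+\log^2n)=o(\sqrt\ell).
\]
Reflection exchanges $O^-$ and $O^+$. In case (ii), we therefore call a sample exceptional for $t$ if some accurate fit violates the conclusion and has a score with $O^-\le\omega_n$.

By reflection, it suffices in both cases to prove that the probability of an exceptional sample tends to zero. Suppose that this fails along a subsequence. Given the other locations, $t$ is uniform on an interval $T$, and $\Pb[|T|<xn]\le Cx$ for $x>0$. We can therefore fix the other locations so that $|T|\ge pn$ and the sample is exceptional with probability at least $p$, for some fixed $p>0$. Constants in the rest of this proof may depend on $p$.

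\smallskip
\noindent\textbf{Step 2.} \emph{A chain of perturbed samples.}
Mark every index independently with probability $\gamma/\sqrt\ell$, where $\gamma>0$ is a small constant. Let $F_t$ be the set of marked $i\in(t+\ell,t+2\ell]$ with $\varepsilon_i\in[1,2]$. With $u^{*,t}$ the signal whose $k$th change is at $t$, put
\[
Y^t=u^{*,t}+\varepsilon-3\cdot\one_{F_t}.
\]
This changes the density of $\ell$ independent errors from $f$ to $f\cdot(1+O(\gamma/\sqrt\ell))$. The $\chi^2$-divergence of the law of $Y^t$ from the model is thus at most $\exp(C\gamma^2)-1$. Choose $\gamma$ so that the total variation distance is at most $p/2$.

The expected proportion of $t\in T$ for which $Y^t$ is exceptional is then at least $p/2$. So this proportion is at least $p/4$ with probability at least $p/4$. With probability tending to one, $\Omega_n$ holds for $\varepsilon$ and, by Chernoff's bound, $c\sqrt\ell\le|F_t|\le C\sqrt\ell$ for all $t\in T$. Fix a realization with all these properties. We can select $t_1<\dots<t_M$ such that each $Y^{t_j}$ is exceptional and
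\[
g_j:=t_{j+1}-t_j\ge3\ell\quad(j<M),\qquad M\ge cn/\ell\to\infty .
\]

Let $u^j$ and $z^j$ be the corresponding fits and scores. Put $e^j=u^j-u^{*,t_j}$, $F_j=F_{t_j}$ and $d^j=z^j-\xi$, where $\xi$ is computed from the unperturbed errors. Off $F_j$ we have $z_i^j\in\partial\rho(\varepsilon_i-e_i^j)$, so the right side of \eqref{eq:l1} bounds the sum of $|d_i^j|$ over $I\setminus F_j$. On $F_j$, the residual lies in $[-2-\kappa,-1+\kappa]$ by \eqref{eq:flat}, and hence
\begin{equation}\label{eq:gain}
-C\le d_i^j\le-\psi(1)<0\qquad(i\in F_j).
\end{equation}

Read the index $j$ modulo $M$. Call step $j$ \emph{long} if $j=M$ or $g_j>\Lambda/2$, and \emph{short} otherwise. There are at most $3n/\Lambda$ long steps. Errors of size $O(\kappa\Lambda)=O(\sqrt{r\Lambda})$ per long step therefore add up to $O(\kappa n)$. By \eqref{eq:scales}, $\kappa n=o(M\sqrt\ell)$.

\smallskip
\noindent\textbf{Step 3.} \emph{Summing around the chain.}
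Add the inequalities $R(u^{j+1})-R(u^j)\ge\langle z^j,u^{j+1}-u^j\rangle$ over $j$. The penalty and the common vector $\xi$ both cancel, leaving $\sum_j\langle d^j,u^{j+1}-u^j\rangle\le0$. Define
\[
G_i(x)=\rho(\varepsilon_i-x)-\rho(\varepsilon_i)+\xi_ix,\qquad
B_i^j=G_i(e_i^{j+1})-G_i(e_i^j)+d_i^j(e_i^{j+1}-e_i^j).
\]
The terms in $G_i$ cancel around the chain as well, so
\begin{equation}\label{eq:cycle}
\sum_{j=1}^M\sum_{i=1}^nB_i^j\le\Delta\sum_{j<M}\ \sum_{t_j<i\le t_{j+1}}d_i^j-\Delta\sum_{t_1<i\le t_M}d_i^M .
\end{equation}
The function $G_i$ is convex and non-negative, and $G_i(x)\le C|x|$ for $|x|\le1$. For $i\notin F_j$ we have $-d_i^j\in\partial G_i(e_i^j)$, which gives $B_i^j\ge0$. For $i\in F_j$, \eqref{eq:flat} and \eqref{eq:gain} give $B_i^j\ge-C(\kappa+|e_i^{j+1}|)$.

By the Cauchy--Schwarz inequality, $\sum_{F_j}|e_i^{j+1}|\le C\ell^{1/4}\sqrt r$. This is $o(\sqrt\ell)$ in case (i), and it is always $O(\kappa\Lambda)$. For a short step in case (ii), we have $F_j\subset(t_{j+1}-\Lambda,t_{j+1}-w]$, so that $|e_i^{j+1}|\le\kappa$ on $F_j$. In both cases, therefore,
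\[
\sum_j\sum_{i\in F_j}B_i^j\ge-o(M\sqrt\ell).
\]

Now consider the right side of \eqref{eq:cycle}. By \eqref{eq:l1}, its last sum is $O(\sqrt{rn})=O(\kappa n)$. For $j<M$, the set $F_j$ contributes at most $-c\sqrt\ell$. Moreover,
\[
\sum_{t_j+w<i\le t_{j+1}}|e_i^j|\le\kappa g_j .
\]
This follows from \eqref{eq:flat} if $g_j\le\Lambda$, and from $\sqrt{rg_j}\le\kappa g_j$ otherwise. By \eqref{eq:l1}, the indices of $(t_j+w,t_{j+1}]\setminus F_j$ contribute at most $C(\kappa g_j+\log^3n)$. We arrive at
\begin{equation}\label{eq:key}
cM\sqrt\ell\le\Delta\sum_{j<M}\ \sum_{t_j<i\le t_j+w}d_i^j-\sum_{j}\sum_{i\notin F_j}B_i^j+o(M\sqrt\ell).
\end{equation}
By \eqref{eq:l1}, each inner sum of the $d_i^j$ is at most $C(\sqrt{rw}+\log^3n)$. In case (i) this is $o(\sqrt\ell)$, and \eqref{eq:key} is a contradiction.

\smallskip
\noindent\textbf{Step 4.} \emph{The central windows in case (ii).}
If step $j-1$ or step $j$ is long, the last bound is $O(\kappa\Lambda)$, which is sufficient. Suppose that both steps are short, and let $W_j=(t_j-w,t_j+w]$. This window meets neither $F_{j-1}$ nor $F_j$, and $|e_i^{j\pm1}|\le\kappa$ on it. For $i\in W_j$, monotonicity gives
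\[
B_i^{j-1}+B_i^j=G_i(e_i^{j+1})-G_i(e_i^{j-1})+d_i^j(e_i^{j+1}-e_i^{j-1})+|d_i^j-d_i^{j-1}|\,|e_i^j-e_i^{j-1}| .
\]
Put $\bar e_i=\bar u_i^j-u_i^{*,t_j}$. Then $|\bar e_i|\le\Delta$ and $|e_i^j-e_i^{j-1}|\ge\max(|\bar e_i|-\kappa,0)$. It follows that
\[
B_i^{j-1}+B_i^j\ge-d_i^j\,\bar e_i-C\kappa(1+|d_i^j|)-\Delta|d_i^{j-1}| .
\]
Note that $\bar e_i+\Delta\one_{\{i>t_j\}}=\bar u_i^j-\mu^-$. Summing over $W_j$, and using $O^-\le\omega_n$ together with \eqref{eq:l1} for $d^{j-1}$, we obtain
\[
\Delta\sum_{t_j<i\le t_j+w}d_i^j-\sum_{i\in W_j}(B_i^{j-1}+B_i^j)\le\omega_n+C(\kappa w+\log^3n)=o(\sqrt\ell).
\]
The windows are disjoint, so no term $B_i^j$ is used twice. The unused terms $B_i^j$ in \eqref{eq:key} are non-negative. Thus the right side of \eqref{eq:key} is at most $o(M\sqrt\ell)$, again a contradiction.\fin

\subsection{Proofs of Theorems}

\noindent\textbf{Proof of Theorem \ref{th:lower}.}
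It suffices to consider an arbitrary sequence of penalties. We may enlarge $r=r_n$ so that $r\ge1$. In this proof, let $q=\lfloor(\delta n/3)^{1/m}\rfloor$. Then $r=o(q)$, and the neighborhoods of radius $q^m$ of the true change-points are disjoint. Any fit that realizes $\cE(R,N,r)$ is accurate.

By Lemma \ref{lem:split}, with probability at least $c_0$, every accurate fit has two jumps within distance $q$ of each $t_k^*$. We intersect this event with finitely many events from Lemma \ref{lem:chain}.

If $m$ is odd, apply part (i) with $(w,\Lambda)=(q^j,q^{j+2})$ for $j=1,3,\dots,m-2$. This gives $m-1$ further jumps at distances in $(q,q^m]$ from each $t_k^*$.

If $m$ is even, apply part (ii) with $(w,\Lambda)=(q,q^2)$. Under either alternative, there are then at least three jumps within distance $q^2$ of each $t_k^*$. Part (i), for $j=2,4,\dots,m-2$, gives $m-2$ further jumps at distances in $(q^2,q^m]$.

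In both cases, with probability at least $c_0-o(1)$, every accurate fit has at least $(m+1)K^*>N$ jumps.\fin

\noindent\textbf{Proof of Theorem \ref{th:upper}.}
Fits exist because $R=R_{n,m}$ is closed, proper and non-negative, and the loss is coercive. The last assertion of the theorem follows from the first on taking $b=\min\{\log\log n,(r_n/n^{1/m})^{1/11}\}$. For $m=1$ it is trivial, since the constraint $u=0$ gives an error $O(n)$.

Fix a regular $t^*$. For each $k$, let $I_j=(\alpha_j,\beta_j]$, $j\le J$, be the cells containing $t_k^*$, and let $\sigma$ be the midpoint of $I_1$. We suppress their dependence on $k$. Let $s_k^-$ and $s_k^+$ be the nodes of $I_1$ with anchors $\alpha_1$ and $\beta_1$. The \emph{core} of a true segment is what remains of it after removing the cells $I_J$.

Call a path \emph{correct} if it has $K^*$ inner nodes and $s_k\in\{s_k^-,s_k^+\}$ for every $k$. Define $R_0$ and $Q_0$ like $R$ and $Q$, but using correct paths only. We first study the fits for $R_0$, and then show that every fit for $R$ is one of them.

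\smallskip
\noindent\textbf{Step 1.} \emph{Scales and noise.}
The definitions give $\eta_2\le b^5/\sqrt q$ and $\eta_{j+1}=\eta_j/q$ for $2\le j\le J$, as well as
\begin{equation}\label{eq:sizes}
\lambda^2n\sim b^{10}q,\qquad L_J\le\frac{Cn}q,\qquad q+b\sqrt n+\sum_{j=2}^J\eta_jL_j\le\frac{C\lambda n}{\sqrt q}.
\end{equation}
By regularity, $\beta_j-\beta_{j-1}\ge L_j/(2b)$ for $2\le j\le J$. With $\beta_{J+1}=\infty$, define
\[
D(y)=\sum_{j=2}^{J+1}\eta_j\,\big|(\beta_1,\beta_1+y]\cap(\beta_{j-1},\beta_j]\big|,\qquad y\ge0 .
\]
Put $D_1=\eta_2q$ for even $m$ and $D_1=q/b^4$ for odd $m$. For $2\le j\le J$, put $D_j=\eta_jL_j/(2b)$, so that $D(y)\ge D_j$ as soon as $\beta_1+y\ge\beta_j$. Hence, for $2\le j\le J+1$,
\[
D(y)+D_1\ge\tfrac12(D_{j-1}+\eta_jy)\qquad\text{if }\beta_1+y\in(\beta_{j-1},\beta_j].
\]
The product $D_1\eta_2$ equals $b^{10}$ for even $m$ and $b$ for odd $m$. For $j\ge3$, we have $D_{j-1}\eta_j=b^9/2$. So $D_{j-1}\eta_j\ge b$ in all cases.

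Let $A,B>0$. A centered random walk with finite variance exceeds $A+By$ in modulus at some time $y$ with probability at most $C/(AB)$. This follows from Kolmogorov's inequality on the blocks $[0,A/B]$ and $(2^lA/B,2^{l+1}A/B]$, $l\ge0$. Therefore, with probability $1-O(b^{-1/2})$,
\begin{equation}\label{eq:walk}
\Big|\sum_{\beta_1<i\le\beta_1+y}\xi_i\Big|\le b^{-1/4}\big(D(y)+D_1\big)\qquad\text{for all }y\text{ and }k .
\end{equation}
Kolmogorov's inequality also shows that, with probability $1-O(b^{-2})$,
\begin{equation}\label{eq:kolm}
\max_I\Big|\sum_{i\in I}\xi_i\Big|\le b\sqrt n,\qquad\max_{I\subset I_j}\Big|\sum_{i\in I}\xi_i\Big|\le b\sqrt{L_j}\qquad\text{for all }j\le J\text{ and }k,
\end{equation}
where the maxima are over intervals. We work on the event where $\Omega_n$, \eqref{eq:kolm}, \eqref{eq:walk} and the analogue of \eqref{eq:walk} to the left of $\alpha_1$ all hold. The rest of the proof is deterministic.

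\smallskip
\noindent\textbf{Step 2.} \emph{The fits for $R_0$.}
Let $u$ be any fit for $R_0$, with score $z$. Then $u\in\partial Q_0(z)$ by \cite[Theorem 23.5]{Rock}. The function $Q_0$ is a maximum of finitely many smooth convex functions, and $\nabla\Gamma_\pi(z)=U(\pi,\nu^\pi)$. Hence
\[
u=\sum_\pi p_\pi U(\pi,\nu^\pi),
\]
where $(p_\pi)$ is a probability on the correct paths that attain $Q_0(z)$. By \eqref{eq:node}, $u$ has at most $mK^*$ jumps.

Put $\bar\nu_k=\sum_\pi p_\pi\nu_k^\pi$. Then $u=\bar\nu_k$ on the $k$th core. For $2\le j\le J$,
\begin{equation}\label{eq:shape}
u_i=\begin{cases}
\bar\nu_k+\frac12(\bar\nu_{k+1}-\bar\nu_k)\sum_{l=j}^J\eta_l,& i\in(\alpha_j,\alpha_{j-1}],\\[2pt]
\bar\nu_{k+1}-\frac12(\bar\nu_{k+1}-\bar\nu_k)\sum_{l=j}^J\eta_l,& i\in(\beta_{j-1},\beta_j].
\end{cases}
\end{equation}

Let $\gamma=\max_k|\bar\nu_k-\mu_k^*|$. Let $V=1+\max|\nu_k^\pi|$, with the maximum over all $k$ and all correct paths. Then $|u_i|\le V$, so $|\sum_{I_1}z_i|\le CVq$. Exchanging $s_k^-$ and $s_k^+$ thus changes a numerator in \eqref{eq:nu} by at most $CVq$, and it changes $x_{s_k}$ by at most $q$. By \eqref{eq:sizes},
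\begin{equation}\label{eq:close}
|\nu_k^\pi-\bar\nu_k|\le\frac{CVq}{\lambda n}\le CV\lambda .
\end{equation}
Since $\lambda\to0$, it follows that $V\le C(1+\gamma)$.

We first show that $\gamma\le1$. Let $u^\circ=U(\pi,\mu^*)$ for a correct path $\pi$. As $R_0\ge0$ and $R_0(u^\circ)\le C\lambda n$, we have $\langle z,u-u^\circ\rangle\ge-C\lambda n$. The vector $u-u^\circ$ has a bounded number of pieces, so $\langle\xi,u-u^\circ\rangle\le CVb\sqrt n$. Off the cores, $d_i(u_i-u_i^\circ)\le C$. Indeed, this product is non-positive if $|e_i|>|u_i^\circ-u_i^*|$, and both factors are bounded otherwise. On the cores the product equals $d_ie_i\le0$. If $\gamma>1$, its sum over one of the cores is at most $-c\gamma n$, by \eqref{eq:drift}. This would give $c\gamma n\le C(\lambda n+\gamma b\sqrt n+L_J)$, which is impossible.

Thus $\gamma\le1$ and $V\le C$. We have $|e_i|\le C$ on $I_1$ and $|e_i|\le\gamma+C\eta_j$ on $I_j\setminus I_{j-1}$. By \eqref{eq:l1} and \eqref{eq:sizes}, the sum of the $|d_i|$ off the cores is at most $C(\lambda+\gamma)n/\sqrt q$. Put $h_k=h(\bar\nu_k-\mu_k^*)$, and let $k(i)$ be the index of the true segment containing $i$. Lemma \ref{lem:noise}, applied on the cores, and \eqref{eq:kolm} give, uniformly in $x$,
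\[
S(x):=\sum_{i>x}z_i=\sum_{i>x}h_{k(i)}+O\Big(\frac{(\lambda+\gamma)n}{\log n}\Big).
\]
Now $\langle z,\phi_s\rangle=\int S\,ds$, and $s_k^\pm$ is supported within $L_J$ of $t_k^*$. For correct paths, \eqref{eq:nu} therefore gives $\lambda\nu_k^\pi=h_k+O((\lambda+\gamma)/\log n)$. By \eqref{eq:h}, this forces $\gamma\le C\lambda$. Using \eqref{eq:close}, we conclude that $\nu_k^\pi=\mu_k^*+O(\lambda)$ for correct paths, and that
\begin{equation}\label{eq:S}
h_k=\lambda\mu_k^*+O\Big(\frac\lambda{\log n}\Big),\qquad S(x)=\lambda\sum_{i>x}u_i^*+O\Big(\frac{\lambda n}{\log n}\Big).
\end{equation}
Moreover,
\[
\|e\|^2\le C\Big(q+\sum_{j=2}^J\eta_j^2L_j+\lambda^2n\Big)\le Cb^{10}q .
\]
So every fit for $R_0$ has the two required properties. In the remaining steps we show that every path attaining $Q(z)$ is correct.

\smallskip
\noindent\textbf{Step 3.} \emph{An optimal path has one node near each change.}
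Regard $u^*$ as a step function on the real interval $(0,n]$. Let $\pi$ be any path, with $K$ inner nodes. Each node is supported within $L_J$ of its mean, and consecutive means are at least $n/b$ apart. By \eqref{eq:S}, $\nu_l^\pi$ is therefore within $O(b/\log n)$ of the average of $u^*$ over $(x_{s_{l-1}},x_{s_l}]$. Let $E_\pi$ be the squared $L^2$-distance between $u^*$ and the step function formed by these averages. Then
\[
\frac{\Gamma_\pi(z)}\lambda=\frac12\big(\|u^*\|^2-E_\pi\big)-\frac{(K+1)n}b+O\Big(\frac{nb}{\log n}\Big),
\]
and the last term is $o(n/b)$.

A correct path has $E_\pi=O(L_J)$. So a path attaining $Q(z)$ satisfies $E_\pi/2\le(K^*-K+o(1))\,n/b$. This gives $K\le K^*$ and $E_\pi=O(n/b)$. The latter bound places the mean of an inner node within $O(n/b)$ of each $t_k^*$. Hence
\begin{equation}\label{eq:global}
K=K^*,\qquad x_{s_k}=t_k^*+O(n/b),\qquad\nu_k^\pi=\mu_k^*+o(1).
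\end{equation}

Fix $k$, and assume $\Delta=\Delta_k>0$. Keep the levels $\nu=\nu^\pi$ and the other nodes fixed. The objective in \eqref{eq:Q} then depends on $s_k$ only through
\[
(\nu_{k+1}-\nu_k)\int H\,ds_k,\qquad\text{where } H(x)=S(x)+\lambda\theta x,\quad\theta=\frac{\nu_k+\nu_{k+1}}2 .
\]
By \eqref{eq:global}, replacing $s_k$ by $s_k^-$ or $s_k^+$ gives another path. Therefore
\begin{equation}\label{eq:local}
\int H\,ds_k\ge\max\Big\{\int H\,ds_k^-,\int H\,ds_k^+\Big\}.
\end{equation}
The same argument applies to a path attaining $Q_0(z)$, with its own value of $\theta$.

\smallskip
\noindent\textbf{Step 4.} \emph{The role of the midpoint.}
Suppose that $m$ is odd. We claim that
\begin{equation}\label{eq:mid}
H(\sigma)-\max\{H(\alpha_1),H(\beta_1)\}\ge cq/b^2 .
\end{equation}
Since $\lambda q=o(q/b^2)$, it is enough to prove this with $S$ in place of $H$. Let $p$ be the total weight $p_\pi$ of the paths through $s_k^-$. The last sentence of Step 3 gives
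\begin{equation}\label{eq:p}
p>0\ \Longrightarrow\ S(\alpha_1)\ge S(\beta_1)-C\lambda q,\qquad p<1\ \Longrightarrow\ S(\beta_1)\ge S(\alpha_1)-C\lambda q .
\end{equation}
On $I_1$ we have
\[
u_i=\mu_k^*+\Delta\big(p(1-\eta_1)+\eta_1\one_{\{i>\sigma\}}\big)+O(\eta_2),
\]
with $\eta_1=b^{-2}$ and $\eta_2=o(b^{-2})$. By reflection we may assume that $t_k^*\le\sigma$.

Suppose that $p\ge1-b^{-2}$. Then $e_i\ge\Delta/2$ on $(\alpha_1,t_k^*]$, which has length at least $q/b$. Also $|e_i|\le Cb^{-2}$ on $(t_k^*,\beta_1]$. By \eqref{eq:l1}, \eqref{eq:drift} and \eqref{eq:kolm},
\[
S(\alpha_1)-S(\beta_1)=\sum_{i\in I_1}z_i\le-cq/b+Cq/b^2,
\]
which contradicts \eqref{eq:p}. So $p<1-b^{-2}$, and hence $e_i\le-cb^{-2}$ on $(\sigma,\beta_1]$. Now \eqref{eq:drift} and \eqref{eq:kolm} give $S(\sigma)-S(\beta_1)\ge cq/b^2$. The second implication in \eqref{eq:p} completes the proof of \eqref{eq:mid}.

\smallskip
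\noindent\textbf{Step 5.} \emph{No other node is optimal.}
By \eqref{eq:shape}, $e_i=-(\Delta/2+o(1))\eta_j$ on $(\beta_{j-1},\beta_j]$ for $2\le j\le J$. Since $\lambda=o(\eta_j)$, we have $h(e_i)-\lambda\theta\ge c\eta_j$ there. On the core to the right of $\beta_J$ we have $|e_i|\le C\lambda$. There, \eqref{eq:S} and \eqref{eq:global} give $h(e_i)-\lambda\theta=(\Delta/2+o(1))\lambda$. Apply Lemma \ref{lem:noise} on each of these pieces, and use \eqref{eq:walk} and $\log^2n=o(D_1)$. We obtain, uniformly for $0\le y\le\delta n/2$,
\begin{equation}\label{eq:H}
H(\beta_1+y)-H(\beta_1)=-\sum_{\beta_1<i\le\beta_1+y}(z_i-\lambda\theta)\le-cD(y)+o(D_1).
\end{equation}
Furthermore, by \eqref{eq:l1} and \eqref{eq:kolm}, the oscillation of $H$ on $[\alpha_j,\beta_j]$ is at most $C\eta_jL_j$ for $2\le j\le J$.

Suppose that $s_k\notin\{s_k^-,s_k^+\}$. By reflection we may assume that $s_k$ is attached to a cell $I_1'$ to the right of $I_1$. Its anchor is $\beta_1+y$ with $0\le y=o(n)$. We bound $\int H\,ds_k-\int H\,ds_k^+$ term by term in \eqref{eq:node}.

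\begin{itemize}
\item By \eqref{eq:H}, the anchors contribute at most $-cD(y)+o(D_1)$.
\item The terms of level $j\ge2$ cancel if $I_1'\subset I_j$. Otherwise $\beta_1+y\ge\beta_j$, so $D(y)\ge D_j$, and both endpoints of the new level-$j$ cell lie to the right of $\beta_1$. By \eqref{eq:H} and the oscillation bound, these terms contribute at most $o(D_1)+C\eta_j^2L_j$. This is $o(D_1)+o(D(y))$, because $b\eta_j\to0$.
\item For odd $m$, the midpoint of $I_1'$ lies to the right of $\beta_1$. By \eqref{eq:H} and \eqref{eq:mid}, the midpoints contribute at most $-c\eta_1q/b^2+o(D_1)=-cD_1+o(D_1)$.
\end{itemize}

For odd $m$ the total is negative. For even $m$ we have $y\ge q$. Indeed, if $y=0$, then $I_1'$ is adjacent to $I_1$. By regularity it lies in the same cells of all higher levels, and so $s_k=s_k^+$. Thus $D(y)\ge D(q)=D_1$, and the total is negative for even $m$ too. This contradicts \eqref{eq:local}.

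Every path attaining $Q(z)$ is therefore correct, and $\partial Q(z)=\partial Q_0(z)$. Hence $z\in\partial R(u)$, so $u$ is a fit for $R$ with score $z$. By Lemma \ref{lem:kkt}, any fit $\widehat u$ for $R$ also has score $z$. Then $\widehat u\in\partial Q(z)=\partial Q_0(z)$, so $\widehat u$ is a fit for $R_0$, and Step 2 applies to it.\fin

\noindent\textbf{Proof of Theorem \ref{th:log}.}
Consider an arbitrary sequence of penalties, and write $r=r_n$. Choose $\alpha>0$ such that $a<2/(2+\alpha)$. Put $w_j=\lceil r^7\rceil\,\lceil r^{2+\alpha}\rceil^j$, and let $M$ be the largest $j$ with $w_j\le\delta n/3$. Then
\[
M\sim\frac{\log n}{(2+\alpha)\log r}.
\]
The $2K^*M$ intervals $(t_k^*+w_j,t_k^*+w_{j+1}]$ and $[t_k^*-w_{j+1},t_k^*-w_j)$, for $0\le j<M$ and $1\le k\le K^*$, are disjoint.

Lemma \ref{lem:chain}(i) applies along every sequence of choices of $j$. So the probability that some accurate fit has no jump in a given one of these intervals tends to zero, uniformly over the intervals. By Markov's inequality, with probability tending to one, all but $o(M)$ of them contain a jump of every accurate fit. On this event every accurate fit has at least $(2K^*-o(1))M>aK^*\log n/\log r$ jumps. A fit realizing the event in the theorem would be accurate and would have fewer jumps than this.\fin

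\end{document}
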